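\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{How Many Orientations Does Dropout Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout drives the hidden neurons of a network to condense onto isolated orientations, and this has been proposed as a reason why it lowers model complexity. We ask how many orientations are needed to minimize the dropout loss of a two-layer ReLU network on $n$ samples in $\R^d$. For weight decay, $n+1$ always suffice. Firstly, we show that dropout has no such representer theorem. At width $m$, the worst case is $\min\{m,\Theta(n/d)^{d-1}\}$, which is the order of the number of activation patterns. For every dropout rate, there is an open set of datasets with $n=10d$ on which no global minimizer of an exponentially wide network has two neurons that are even roughly aligned. Secondly, we prove an approximate representer theorem. At every width, $O(n\log(1/\eps))$ orientations suffice to come within a factor $1+\eps$ of the minimum. This order is optimal for $\eps$ ranging from a small constant down to doubly exponentially small in $n$.
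\end{abstract}

\section{Introduction}

Dropout trains a neural network (NN) while keeping each hidden neuron only with probability $p$ \cite{srivastava}. For the squared error, averaging over the masks adds to the training loss $R_S$ a penalty $R_1$, proportional to the sum of the squared outputs of the individual neurons. Zhang and Xu \cite{zhangxu} identify $R_1$ as the cause of \emph{condensation} under dropout: the input weights gather in groups of equal orientation. A condensed ReLU NN computes the same function as a narrower one, with about one neuron per group.

How much this reduces complexity depends on the number of groups. Under weight decay, Carath\'eodory's theorem gives a global minimizer with at most $n+1$ orientations, where $n$ is the sample size \cite{rosset,pilanci}. Statements of this kind are called representer theorems. For dropout, the one-dimensional analysis in \cite{zhangxu} also suggests $O(n)$ groups. In this work, we determine how many orientations dropout needs for multi-dimensional inputs.

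Firstly, we study exact minimizers of $R_S+R_1$. For $d\ge3$, $n\ge10d$, every width $m$ and every $p\in(0,1)$, the number of orientations needed in the worst case lies between
\[
\min\Big\{m,\Big(\frac{n}{10d}\Big)^{d-1}\Big\}\qquad\text{and}\qquad\min\Big\{m,\Big(\frac{9n}{d}\Big)^{d-1}\Big\}.
\]
Here $d$ counts the bias coordinate, so planar inputs can already force order $n^2$ orientations. The lower bound holds for \emph{every} global minimizer, on an open set of datasets. Moreover, the effective ratio, which \cite{zhangxu} use to measure condensation, can take its maximal value $1$ at widths exponential in $n$.

Secondly, we study networks whose loss is at most $1+\eps$ times the minimum. Now the answer is
\[
\Theta\big(n\log(1/\eps)\big).
\]
The upper bound has an absolute constant and holds for all data, widths, dropout rates and activation functions. The lower bound holds for $2^{-2^{n/8}}\le\eps\le2^{-40}p^4$. Thus, in the worst case, each further bit of accuracy costs order $n$ further orientations, until their number is exponential in $n$.

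Both results have the same source. Dropout spreads the output evenly over the neurons, so the weight of an orientation is an integer, namely the number of neurons that share it. Its sparsity is therefore that of an integer program, whereas the sparsity of weight decay is that of a linear program.

\section{Related Works}

The dropout penalty is well understood for linear NNs, where it equalizes the neurons and induces the squared nuclear norm \cite{cavazza,mianjy}. For two-layer ReLU NNs, \cite{arora} point out the bias toward equal contributions and derive generalization bounds. \cite{chizat} identify the learning rates for which the penalty survives at large width. The closest work is \cite{zhangxu}. Its Theorem~1 concerns scalar inputs and states that an interpolating NN can decrease $R_1$ if two neurons of the same direction have different kinks in one inner data interval. We know of no earlier lower bound on the number of orientations that dropout requires.

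Condensation also arises from small initialization \cite{maennel,luo} and from weight decay \cite{xulin}; see \cite{overview} for a survey. For weight decay and total variation penalties, all minimizers can be bounded in size by counting activation patterns \cite{wang,delgrande}, and our Theorem~\ref{thm:upper} is the easy dropout analogue. For those penalties, however, some minimizer always has at most $n+1$ neurons \cite{rosset,pilanci}. We show that for dropout the pattern count can be necessary for all minimizers at once.

Our proofs borrow from discrete geometry. \cite{eisenbrand} bound the support of nonnegative integer combinations by a pigeonhole exchange, and sums of powers of two are a standard hard instance in that subject. \cite{kuhlmann} prove approximate versions, with errors exponentially small in the support size. Those bounds depend on the entries or subdeterminants of an integer matrix. To remove all dependence on the data, we combine partial coloring \cite{beck}, repeated doubling of multiplicities (see \cite{reis}), and a subset of maximal volume (see \cite{avron}). Our lower bounds use deformed cubes in the manner of \cite{klee}, and one of them uses a telescoping formula for a square in the spirit of \cite{yarotsky}. Their main difficulty is that a neuron may choose any weight and either sign, while we have only $n$ samples with which to confine it to exponentially many equally good choices.

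\section{Preliminary}

\subsection{Two-layer Neural Networks}
We write $[i:k]=\{i,\dots,k\}$ and $[k]=[1:k]$, and $\norm{\cdot}$ is the $l_2$-norm. A dataset $S=\{(x_i,y_i)\}_{i=1}^n$ is identified with the matrix $X\in\R^{n\times d}$ whose rows are the $x_i$, together with the vector $y\in\R^n$. An NN of width $m$ is
\[
f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad a_j\in\R,\quad w_j\in\R^d .
\]
Hidden biases correspond to the case in which one coordinate of every $x_i$ equals $1$. We then say that $S$ has a \emph{bias coordinate}. The \emph{output vector} of neuron $j$ is $o_j=a_j\sigma(Xw_j)\in\R^n$.

\subsection{Loss Function and Dropout}
The training loss is $R_S(\theta)=\frac1{2n}\norm{\sum_jo_j-y}^2$. Dropout multiplies each neuron independently by $1/p$ with probability $p$, and by $0$ otherwise. By \cite[Lemma~1]{zhangxu}, the expected loss is
\[
\cL(\theta)=R_S(\theta)+R_1(\theta),\qquad R_1(\theta)=\frac{\lambda}{2n}\sum_{j=1}^m\norm{o_j}^2,\qquad\lambda=\frac{1-p}{p}.
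\]

\subsection{Measures of Condensation}
\begin{definition}[\textbf{number of orientations}]
The orientations of $\theta$ are the distinct vectors $w_j/\norm{w_j}$ with $a_jw_j\ne0$. For $\eps\ge0$, $K_\eps(S,m)$ is the least number of orientations of an NN of width $m$ with $\cL(\theta)\le(1+\eps)\inf\cL$, where the infimum is over NNs of width $m$.
\end{definition}

\begin{definition}[\textbf{effective ratio}, after \cite{zhangxu}]
Take a smallest set of unit vectors such that each orientation of $\theta$ has inner product greater than $0.95$ with one of them. The effective ratio of $\theta$ is the size of this set divided by $m$.
\end{definition}

\section{Decoupling of the Dropout Loss}

We work in the following settings.

\begin{setting}[\textbf{network structure}]
The activation is $\sigma(t)=\max\{t,0\}$.
\end{setting}

\begin{setting}[\textbf{loss function}]
The objective is $\cL=R_S+R_1$, with an arbitrary fixed $p\in(0,1)$.
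\end{setting}

By homogeneity, every neuron can be rescaled so that $a_j\in\{1,-1\}$. The following identity underlies both of our constructions.

\begin{lemma}[\textbf{all neurons fit a common target}]\label{lem:dec}
For every $r\in\R^n$, there is a constant $C$ independent of $\theta$ such that
\[
2n\cL(\theta)=\Big\lVert\sum_{j=1}^mo_j-(y-\lambda r)\Big\rVert^2+\lambda\sum_{j=1}^m\norm{o_j-r}^2+C .
\]
\end{lemma}

Suppose that $o_1^*,\dots,o_m^*$ are best single-neuron approximations of $r$, and take $y=\sum_jo_j^*+\lambda r$. Then the global minimizers are exactly the lists of $m$ best approximations whose sum is $\sum_jo_j^*$. We therefore seek a target $r$ with many best approximations, any list of which can be recovered from its sum.

\section{Exact Minimizers Can Need Exponentially Many Orientations}

\subsection{Condensation within an Activation Pattern}

\begin{theorem}[\textbf{an upper bound independent of the width}]\label{thm:upper}
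Under Settings 1--2, $\cL$ attains its infimum. At every global minimizer, the output vectors take at most $4\sum_{i=0}^{d-1}\binom{n-1}{i}$ values. This number also bounds $K_0(S,m)$, and it is at most $(9n/d)^{d-1}$ for $n\ge d\ge3$.
\end{theorem}

\subsection{Failure of the Representer Theorem}

A toy example shows why a bound of order $n$ should not be expected. Suppose that the available output vectors are $(1,2^{-B})$ for $B\in[0:N-1]$, and that they must add up to $(N,2-2^{1-N})$. With nonnegative real coefficients, two of the vectors suffice. With nonnegative integer coefficients, we must write $2^N-1$ as a sum of $N$ powers of two, and so each vector is used exactly once. The next theorem realizes this effect in an unconstrained ReLU NN.

\begin{theorem}[\textbf{the pattern count is necessary}]\label{thm:exact}
Under Settings 1--2, let $d\ge3$, $n\ge10d$ and $m\ge1$.

(i) There is an open set of datasets in $\R^{n\times d}\times\R^n$, containing one with a bias coordinate, on which every global minimizer of width $m$ has at least
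\[
\min\big\{m,\ \lfloor n/(5d)\rfloor^{d-1}\big\}
\]
orientations.

(ii) If $d\ge4$ and $m\le e^{(d-3)/8}$, there is such an open set on which every global minimizer has $m$ orientations with pairwise inner products at most $0.6$. In particular, its effective ratio is $1$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:exact} give the two-sided bound stated in the introduction. Since the sets are open, they contain rational datasets in general position.

\section{Near-minimizers Need $\Theta(n\log(1/\eps))$ Orientations}

\subsection{An Approximate Representer Theorem}

We next show that any NN can be condensed at a small cost in $R_1$ and at no cost in $R_S$.

\begin{theorem}[\textbf{condensing an NN at fixed width}]\label{thm:approx}
There is an absolute constant $C$ with the following property. Let $\sigma$ be any activation and $0<\eps\le1/2$. For every dataset and every $\theta$, there is $\theta'$ of the same width, with at most $Cn\log(1/\eps)$ distinct input weights, such that
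\[
f_{\theta'}(x_i)=f_\theta(x_i)\quad\text{for all }i\in[n],\qquad R_1(\theta')\le(1+\eps)R_1(\theta).
\]
\end{theorem}

The proof only copies neurons, deletes neurons and changes output weights. It therefore also applies to the last hidden layer of a deep NN with scalar output.

\subsection{The Logarithm Is Necessary}

\begin{theorem}[\textbf{a stable lower bound}]\label{thm:stable}
Under Settings 1--2, let $k,J\ge1$ be integers and put
\[
N=2^k,\qquad m=JN,\qquad d=k+J,\qquad n=4d+1 .
\]
There are $X\in\R^{n\times d}$, $r\in\R^n$ and an NN $\theta^*$ of width $m$ with $m$ orientations, all independent of $p$, with the following properties. Write $y^*=(f_{\theta^*}(x_i))_{i\in[n]}$.

(i) For the labels $y=y^*+\lambda r$, $\theta^*$ is the unique global minimizer of $\cL$ at width $m$, up to permuting and rescaling neurons. If $\eps\le p^216^{-N-3}$, then $K_\eps(S,m)\ge m/2$.

(ii) For the labels $y=y^*$, the same conclusions hold for the problem of minimizing $R_1$ subject to $R_S=0$.
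\end{theorem}

For $J=1$, part (ii) says that minimizing $R_1$ recovers a particular NN with $2^{d-1}$ distinct neurons from $4d+1$ of its values. Varying $J$ and $k$ gives the sharp rate.

\begin{corollary}[\textbf{the cost of accuracy}]\label{cor}
Under Settings 1--2, if $2^{-2^{n/8}}\le\eps\le2^{-40}p^4$, then
\[
\frac{n}{256}\log_2\frac1\eps\ \le\ \max_{S,m}K_\eps(S,m)\ \le\ Cn\log\frac1\eps,
\]
where $S$ ranges over datasets of $n$ samples in any dimension.
\end{corollary}

A doubly exponential lower limit on $\eps$ is unavoidable, because Theorem~\ref{thm:upper} gives $K_0\le2^{n+1}$.

\section{Conclusion and Discussion}

In this work, we count the orientations that the dropout loss requires. Exact minimizers can need as many as there are activation patterns, up to a factor $C^d$, and near-minimizers need order $n\log(1/\eps)$. Hence $R_1$ alone does not guarantee that an optimal NN has small effective width, even at widths exponential in the sample size. It does guarantee that a condensed NN is almost optimal.

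Our lower bounds are worst-case statements about $R_S+R_1$. The data are designed for the given width and dropout rate, the open sets in Theorem~\ref{thm:exact} may be very small, and the inputs in Theorem~\ref{thm:stable} have no bias coordinate. The results are thus compatible with the condensation seen in the experiments of \cite{zhangxu}. They show that a proof of such strong condensation must use properties of the data or of the training dynamics. The number of orientations for random data, and the effect of a finite learning rate, are not addressed here.

\begin{thebibliography}{99}\small
\bibitem{srivastava} N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever, and R.~Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. \emph{JMLR}, 15:1929--1958, 2014.
\bibitem{zhangxu} Z.~Zhang and Z.-Q.~J. Xu. Implicit regularization of dropout. arXiv:2207.05952, 2022.
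\bibitem{rosset} S.~Rosset, G.~Swirszcz, N.~Srebro, and J.~Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. In \emph{COLT}, 2007.
\bibitem{pilanci} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. arXiv:2002.10553, 2020.
\bibitem{cavazza} J.~Cavazza, P.~Morerio, B.~Haeffele, C.~Lane, V.~Murino, and R.~Vidal. Dropout as a low-rank regularizer for matrix factorization. In \emph{AISTATS}, 2018.
\bibitem{mianjy} P.~Mianjy, R.~Arora, and R.~Vidal. On the implicit bias of dropout. In \emph{ICML}, 2018.
\bibitem{arora} R.~Arora, P.~Bartlett, P.~Mianjy, and N.~Srebro. Dropout: explicit forms and capacity control. arXiv:2003.03397, 2020.
\bibitem{chizat} L.~Chizat, P.~Marion, and Y.~Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
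\bibitem{maennel} H.~Maennel, O.~Bousquet, and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{luo} T.~Luo, Z.-Q.~J. Xu, Z.~Ma, and Y.~Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{JMLR}, 22(71):1--47, 2021.
\bibitem{xulin} C.~Xu, P.~Lin, Z.~Zhou, and Z.-Q.~J. Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
\bibitem{overview} Z.-Q.~J. Xu, Y.~Zhang, and Z.~Zhou. An overview of condensation phenomenon in deep learning. arXiv:2504.09484, 2025.
\bibitem{wang} Y.~Wang, J.~Lacotte, and M.~Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: an exact characterization of optimal solutions. In \emph{ICLR}, 2022.
\bibitem{delgrande} L.~Del Grande, C.~Brune, and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
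\bibitem{eisenbrand} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34(5):564--568, 2006.
\bibitem{kuhlmann} S.~Kuhlmann, T.~Oertel, and R.~Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.
\bibitem{beck} J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325, 1981.
\bibitem{reis} V.~Reis and T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
\bibitem{avron} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 34(4):1464--1499, 2013.
\bibitem{klee} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175, 1972.
\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
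\bibitem{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14(3):326--334, 1965.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\end{thebibliography}

\appendix
\section{Proofs for Main Paper}

\subsection{Proof for Lemma~\ref{lem:dec} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We have $2n\cL=\norm{\sum_jo_j-y}^2+\lambda\sum_j\norm{o_j}^2$. Up to constants, replacing $y$ by $y-\lambda r$ in the first term adds $2\lambda\,r\cdot\sum_jo_j$, and replacing $o_j$ by $o_j-r$ in the second term subtracts it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At most $n$ hyperplanes through the origin divide $\R^d$ into at most $2\sum_{i<d}\binom{n-1}{i}$ regions \cite{cover}. For the hyperplanes $x_i^\perp$, the map $w\mapsto\sigma(Xw)$ is linear on the closure of each region. Allowing both signs of $a_j$, the possible output vectors form a union of at most $4\sum_{i<d}\binom{n-1}{i}$ closed convex polyhedral cones. Since $\cL$ is continuous and coercive in $(o_1,\dots,o_m)$, it attains its infimum.

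If two different output vectors lie in one cone, replacing both by their average preserves $R_S$ and strictly decreases $R_1$. So at a minimizer each cone contains at most one value of the $o_j$. Using one pair $(a,w)$ for each value gives the bound on $K_0$. Finally, $4\sum_{i<d}\binom{n-1}{i}\le4(en/(d-1))^{d-1}\le(9n/d)^{d-1}$ for $n\ge d\ge3$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:exact}}

We begin with an outline. We build a potential with $q^{d-1}$ zeros from $O(qd)$ ReLU functions. We then choose data for which the single-neuron loss in Lemma~\ref{lem:dec} approximates this potential. The output on one sample determines how many neurons lie near each zero.

Let $k=d-1\ge2$, and index the coordinates and basis vectors $e_l$ of $\R^d$ by $l\in[0:k]$. Coordinate $1$ will become the bias. Fix an integer $q\ge2$ with $5qd\le n$ and a transcendental $\tau\in(0,1)$, and put $t_{l,b}=\tau^{bq^{l-1}}$. For $B=\sum_{l=1}^kb_lq^{l-1}$ with digits $b_l\in[0:q-1]$, define $z^B\in\R^d$ by
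\[
z^B_0=1,\qquad z^B_l=t_{l,b_l}\,z^B_{l-1}\quad(l\in[k]).
\]
Thus $z^B_k=\tau^B$. The set $Z$ of these $q^k$ points lies in $\Pi=\{z:z_0=1\}$, so they have distinct orientations. In this subsection, $\dist$ refers to the $l_\infty$-norm.

\begin{lemma}[\textbf{a potential with zero set $Z$}]\label{lem:pot}
There are a partition $[n-2]=I_0\cup I_1\cup I_2$, vectors $\xi_i\perp e_1$ and reals $c_i,c_*$ such that
\[
Q(z)=\sum_{i\in I_0}\sigma(\xi_i\cdot z)^2,\qquad g(z)=c_*z_1+\sum_{i\in I_1}c_i\sigma(\xi_i\cdot z)+\sum_{i\in I_2}c_i\sigma(\xi_i\cdot z+z_1)
\]
satisfy $Q-2g=0$ on $Z$ and $Q-2g\ge\dist(\cdot,Z)$ on $\Pi$. Moreover, $e_k$ occurs among $(\xi_i)_{i\in I_0}$, and both $\pm e_l$ occur among $(\xi_i)_{i\in I_1}$ for each $l\ne1$.
\end{lemma}

\begin{proof}
We work on $\Pi$, where affine functions are restrictions of linear forms. For $l\in[2:k]$, let
\[
\psi_l(s)=\sum_{b=1}^{q-1}\big(t_{l,b}^{-2}-t_{l,b-1}^{-2}\big)\,\sigma(t_{l,b}-s)^2,
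\]
and put $Q(z)=\sigma(z_k)^2+\sum_{l=2}^k\psi_l(z_l)$. The coefficients are positive, so $Q$ has the required form with $|I_0|\le qk$.

If the $l$th digit of $B$ is $b$, then $z_l^B\in U_{l,b}:=[\tau^{(b+1)q^{l-1}-1},\tau^{bq^{l-1}}]$. For fixed $l$ these intervals are disjoint. On $U_{l,b}$, the function $s^2+\psi_l(s)$ is a quadratic polynomial with leading coefficient $t_{l,b}^{-2}$, so $s^2+\psi_l(s)-(s/t_{l,b})^2$ is affine there. Joining these pieces linearly across the gaps gives a continuous piecewise linear $h_l:\R\to\R$, with at most $2q-2$ breakpoints, such that
\[
z_l^2+\psi_l(z_l)-z_{l-1}^2=h_l(z_l)\qquad(z\in Z).
\]
Let $h_1$ be piecewise linear, with at most $q-2$ breakpoints, and equal to $s^2$ at the $q$ points $t_{1,b}$. Summing over $l$ shows that $Q(z)=\sum_{l=1}^kh_l(z_l)$ on $Z$. The convex function $Q$ lies above its tangent planes at the points of $Z$, and the $h_l$ are Lipschitz. Hence $Q(z)-\sum_lh_l(z_l)\ge-C_0\dist(z,Z)$ on $\Pi$ for some $C_0>0$.

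Let $P(z)=\sum_{l=1}^k\min_b|z_l-t_{l,b}z_{l-1}|$, which vanishes on $Z$. For $z\in\Pi$, form $B$ from the minimizing digits. Then $|z_l-z_l^B|\le|z_l-t_{l,b_l}z_{l-1}|+|z_{l-1}-z_{l-1}^B|$, so $P(z)\ge\dist(z,Z)$. Therefore $2g=\sum_lh_l(z_l)-(C_0+1)P$ satisfies both conditions.

It remains to put $g$ in the stated form. For $s_1<\dots<s_q$,
\[
\min_b|u-s_bv|=\sum_{b=1}^q|u-s_bv|-\sum_{b=1}^{q-1}\Big|u-\frac{s_b+s_{b+1}}2v\Big|-\frac{s_q-s_1}2|v|.
\]
Indeed, for $v=1$ the two sides have the same jumps of slope and agree for large $u$, and both are even, continuous and positively homogeneous. So $g$ is a linear form plus at most $(4q-2)k$ multiples of absolute values of linear forms. Normalize each of the latter forms so that its coefficient of $z_1$ is $0$ or $1$. Then use $|u|=2\sigma(u)-u$, and $z_l=\sigma(z_l)-\sigma(-z_l)$ for $l\ne1$, keeping the terms with coefficient zero. This gives $|I_1|+|I_2|\le4qk$. As $5qk\le n-2$, we finish by padding $I_1$ with terms having $\xi_i=0$ and $c_i=0$.
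\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix any $B_1,\dots,B_m\in[0:q^k-1]$ and $\eta>0$. We construct an open set of datasets with the following property:
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{after permuting and rescaling neurons, every global minimizer has}\\
a_j=1\quad\text{and}\quad\norm{w_j-z^{B_j}}_\infty<\eta\quad\text{for all }j\in[m].
\end{gathered}
\end{equation}

\textbf{The data.} For $\delta,\rho\in(0,1)$, define the inputs and the target $r$ by
\[
\begin{array}{lll}
x_i=\xi_i+\rho e_1,&r_i=0&(i\in I_0),\\
x_i=\delta\xi_i+\rho e_1,&r_i=c_i/\delta&(i\in I_1),\\
x_i=\rho\xi_i+\rho e_1,&r_i=c_i/\rho&(i\in I_2),\\
x_{n-1}=\rho^{-2}e_0+\rho e_1,\quad&r_{n-1}=\rho^{-2}+2c_*/\rho,\quad&\\
x_n=2\rho^{-2}e_0+\rho e_1,&r_n=2\rho^{-2}-c_*/\rho.&
\end{array}
\]
Put $o_j^*=\sigma(Xz^{B_j})$ and $y=\sum_jo_j^*+\lambda r$. By Lemma~\ref{lem:dec}, every global minimizer satisfies
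\begin{equation}\label{eq:compare}
\Big\lVert\sum_j(o_j-o_j^*)\Big\rVert^2+\lambda\sum_j\norm{o_j-r}^2\le\lambda\sum_j\norm{o_j^*-r}^2 .
\end{equation}
We keep $\delta$ fixed and let $\rho\to0$. Implied constants may depend on $\delta$, but not on $\rho$ or on the weights.

\textbf{The sign and scale of each neuron.} The right side of \eqref{eq:compare} is $O(\rho^{-2})$. So the last two entries of each $o_j$ are $\rho^{-2}+O(\rho^{-1})$ and $2\rho^{-2}+O(\rho^{-1})$, which are positive for small $\rho$. Hence we may take $a_j=1$, and each neuron is active at $x_{n-1}$ and $x_n$. Subtracting the two entries gives $w_{j,0}=1+O(\rho)$.

\textbf{The single-neuron loss.} Let $z$ be active at $x_{n-1}$ and $x_n$, and put $\zeta=\rho^{-2}(z_0-1)$. These two samples contribute to $\norm{\sigma(Xz)-r}^2$ the amount
\[
\Big(\zeta+\rho z_1-\frac{2c_*}\rho\Big)^2+\Big(2\zeta+\rho z_1+\frac{c_*}\rho\Big)^2=(\zeta+\rho z_1)^2+(2\zeta+\rho z_1)^2-2c_*z_1+\frac{5c_*^2}{\rho^2}.
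\]
Expanding the remaining squares shows that $\norm{\sigma(Xz)-r}^2=\Phi_\rho(z)+\Psi_\rho(z)$ up to a term independent of $z$, where
\begin{align*}
\Phi_\rho(z)&=\sum_{i\in I_0}\sigma(\xi_i\cdot z+\rho z_1)^2+\sum_{i\in I_1}\sigma(\delta\xi_i\cdot z+\rho z_1)^2-2g(z)+O(\rho|z_1|),\\
\Psi_\rho(z)&=(\zeta+\rho z_1)^2+(2\zeta+\rho z_1)^2+\rho^2\sum_{i\in I_2}\sigma(\xi_i\cdot z+z_1)^2\ \ge0 .
\end{align*}
On $Z$ we have $\Psi_\rho\to0$ and $\lim\Phi_\rho\le C_1\delta^2$, where $C_1=\max_{z\in Z}\sum_{i\in I_1}\sigma(\xi_i\cdot z)^2$ does not depend on $\delta$. In the first term of \eqref{eq:compare}, keep only the sample $e_k+\rho e_1$. We obtain
\begin{equation}\label{eq:prelimit}
\Big(\sum_j\sigma(w_{j,k}+\rho w_{j,1})-\sum_j\tau^{B_j}+O(\rho)\Big)^2+\lambda\sum_j\Phi_\rho(w_j)\le\lambda mC_1\delta^2+o(1).
\end{equation}

\textbf{Passing to the limit.} The function $Q$ does not depend on $z_1$. Applying Lemma~\ref{lem:pot} at $e_0\pm se_1$ and letting $s\to\infty$ therefore gives $-2g(\pm e_1)\ge1$. Write $|z|'=\max_{l\ne1}|z_l|$. As $g$ is Lipschitz and positively homogeneous, $-2g(z)\ge|z_1|-C_2|z|'$ for some $C_2>0$. Since $I_1$ contains the vectors $\pm e_l$, the sum over $I_1$ in $\Phi_\rho$ is at least
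\[
\sigma(\delta|z|'-\rho|z_1|)^2\ge2M(\delta|z|'-\rho|z_1|)-M^2,\qquad M:=\frac{C_2+1}{2\delta}.
\]
Thus $\Phi_\rho(z)\ge|z|'+|z_1|/2-M^2$ for small $\rho$, and by \eqref{eq:prelimit} the minimizers stay bounded as $\rho\to0$. Every limit point $(\bar w_j)_j$ lies in $\Pi^m$, and by Lemma~\ref{lem:pot} it satisfies
\[
\Big(\sum_j\sigma(\bar w_{j,k})-\sum_j\tau^{B_j}\Big)^2+\lambda\sum_j\dist(\bar w_j,Z)\le\lambda mC_1\delta^2 .
\]
Let $z^{B_j'}$ be a point of $Z$ nearest to $\bar w_j$. Then
\[
\Big|\sum_j\tau^{B_j'}-\sum_j\tau^{B_j}\Big|\le\delta\sqrt{\lambda mC_1}+mC_1\delta^2 .
\]
Since $\tau$ is transcendental, the finitely many multisets of $m$ elements of $[0:q^k-1]$ give distinct sums. Fix $\delta$ so that the right side is below the least gap between these sums and $mC_1\delta^2<\eta$. Then $(B_j')$ is a permutation of $(B_j)$. It follows that \eqref{eq:claim} holds for all sufficiently small $\rho$. Fix such a $\rho$ for which, in addition, $r_{n-1}$ and $r_n$ exceed $(\sum_j\norm{o_j^*-r}^2)^{1/2}$. Call the resulting dataset $S$.

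\textbf{Openness.} Let $S_\nu=(X_\nu,y_\nu)\to S$, and take a global minimizer for each $S_\nu$. Apply Lemma~\ref{lem:dec} with the same $r$, and compare with the NN whose neurons are $(1,z^{B_j})$. This gives $\sum_j\norm{o_j-r}^2\le\sum_j\norm{o_j^*-r}^2+o(1)$. So for large $\nu$ we may take $a_j=1$, the entries of $X_\nu w_j$ are bounded above, and the last two are positive.

If some $w_j$ were unbounded, a limit point $z$ of $w_j/\norm{w_j}$ would satisfy $Xz\le0$, with equality in the last two rows. Those rows give $z_0=z_1=0$. The rows $\pm\delta e_l+\rho e_1$ then give $z=0$, a contradiction. Hence the minimizers are bounded, and by continuity their limit points are global minimizers for $S$. Thus \eqref{eq:claim} holds in a neighborhood of $S$.

\textbf{Part (i).} For an invertible matrix $T$, the substitution $(x,w)\mapsto(T^{-\top}x,Tw)$ preserves $\cL$. If $Te_1=\rho e_1$, it turns coordinate $1$ of $S$ into a bias coordinate. Take $q=\lfloor n/(5d)\rfloor$, and let the $B_j$ take $\min\{m,q^{d-1}\}$ distinct values. Take $\eta$ so small that the $\eta$-neighborhoods of different points of $Z$ avoid $0$ and share no orientation. Part (i) follows from \eqref{eq:claim}.

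\textbf{Part (ii).} Take $q=2$ and $D=d-3$. By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$ has inner product above $D/2$ with a given sign vector. A greedy choice thus gives $m$ sign vectors with pairwise inner products at most $D/2$. Choose $B_j$ so that $(2b_l-1)_{l=3}^k$ is the $j$th of them. Define the invertible triangular map
\[
Tz=\big(z_0,\ \rho z_1,\ z_2,\ \Lambda\chi_3(z),\dots,\Lambda\chi_k(z)\big),\qquad\chi_l(z)=\frac{2(z_{l-1}-z_l)}{1-t_{l,1}}-z_{l-1}.
\]
Then $Te_1=\rho e_1$ and $\chi_l(z^B)=(2b_l-1)z^B_{l-1}$, which tends to $2b_l-1$ as $\tau\to1$. Choose $\tau$ near $1$, then $\Lambda$ large, then $\eta$ small. Uniformly in $\rho\in(0,1)$, property \eqref{eq:claim} then implies that the vectors $Tw_j$ have pairwise cosines at most $0.6$. Two unit vectors whose inner products with a third unit vector exceed $0.95$ have cosine above $2(0.95)^2-1>0.8$. Hence the effective ratio is $1$.
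\end{proof}

\subsection{Proof for Theorem~\ref{thm:approx}}

\begin{proof}
Very wide NNs are handled by rounding a linear program. Otherwise we reserve $2n$ neurons and repeatedly delete a fixed fraction of the remaining groups while doubling others. The reserved neurons then restore the outputs.

It suffices to construct an NN of width at most $m$, since we can add copies with output weight zero. So we may discard the neurons with $o_j=0$, and assume that $m>2n$ neurons remain. Put $E=\sum_j\norm{o_j}^2$ and $\hat o_j=o_j/\norm{o_j}$.

\textbf{The case $m\ge2n/\eps$.} Minimize $A=\sum_j\beta_j$ subject to $\beta\ge0$ and $\sum_j\beta_j\hat o_j=\sum_jo_j$. A basic optimal solution has at most $n$ positive entries, and $A\le\sum_j\norm{o_j}\le\sqrt{mE}$. If $A=0$, use the zero NN. Otherwise split each nonzero $\beta_j\hat o_j$ into $h_j=\lceil(m-n)\beta_j/A\rceil$ equal neurons. Then $\sum_jh_j\le m$, and the sum of squared norms is
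\[
\sum_{j:\beta_j>0}\frac{\beta_j^2}{h_j}\le\frac{A^2}{m-n}\le\frac{E}{1-\eps/2}\le(1+\eps)E .
\]
From now on, assume $m<2n/\eps$.

\textbf{The reserved neurons.} Work in $V=\mathrm{span}\{o_j\}$, of dimension $n'\le n$. Choose $I\subset[m]$ of size $2n$ maximizing the determinant of $G_I=\sum_{i\in I}\hat o_i\hat o_i^\top$ on $V$. This determinant is positive. Define the norm $|v|_I=(v^\top G_I^{-1}v)^{1/2}$. Every $v\in V$ equals $\sum_{i\in I}\beta_i\hat o_i$ with $\beta_i=\hat o_i^\top G_I^{-1}v$, and then $\norm\beta=|v|_I$.

For $j\notin I$ and $I'=I\cup\{j\}$, maximality and the matrix determinant lemma give
\begin{align*}
(2n+1)\det G_I\ge\sum_{i\in I'}\det G_{I'\setminus\{i\}}&=\sum_{i\in I'}\big(1-\hat o_i^\top G_{I'}^{-1}\hat o_i\big)\det G_{I'}\\
&=(2n+1-n')\big(1+|\hat o_j|_I^2\big)\det G_I .
\end{align*}
Hence $|\hat o_j|_I^2\le n'/(2n+1-n')\le1$, that is, $|o_j|_I\le\norm{o_j}$.

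\textbf{One round of thinning.} Give each $j\notin I$ a multiplicity $h_j$, initially $1$. Set
\[
T=\Big\lceil\frac{\log(2/\eps)}{\log(8/7)}\Big\rceil,\qquad\eta=\frac{\eps}{10\,T\,2^T}.
\]
We perform at most $T$ rounds. Each preserves $\sum_jh_j$ and at most doubles each $h_j$, so $h_j\le2^T$ throughout. Suppose that $K$ multiplicities are positive. For signs $s\in\{\pm1\}^K$ on these indices, consider
\[
U_1(s)=\sum_js_jh_jo_j,\qquad U_2(s)=\sum_js_jh_j\norm{o_j}^2,\qquad U_3(s)=\sum_js_jh_j .
\]
The average of $|U_1|_I^2$ is $\sum_jh_j^2|o_j|_I^2\le4^TE$, so at least half of the sign vectors have $|U_1|_I\le2^{T+1}\sqrt E$. Also $|U_2|\le2^TE$, and $U_3$ is an integer in $[-m,m]$. Cover this ball and the interval $[-2^TE,2^TE]$ by at most $(3/\eta)^n$ balls and $3/\eta$ intervals, with radii smaller by the factor $\eta$. At least
\[
2^{K-1}(\eta/3)^{n+1}/(2m+1)
\]
sign vectors share a ball, an interval and the value of $U_3$.

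We have $\log(3/\eta)=O(\log(1/\eps))$ and $\log(2m+1)=O(n\log(1/\eps))$. So there is $K_*=O(n\log(1/\eps))$, with $K_*\ge n$, such that the displayed number exceeds $2^{0.82K}$ whenever $K\ge K_*$. A Hamming ball of radius $K/4$ has at most $2^{0.82K}$ points. Thus for $K\ge K_*$, two of these sign vectors $s,s'$ differ in more than $K/4$ places. After exchanging them if necessary, $\chi=(s-s')/2$ has at least $K/8$ entries equal to $-1$.

Replace $h_j$ by $(1+\chi_j)h_j$. This preserves $\sum_jh_j$ and leaves at most $7K/8$ positive multiplicities. It changes $\sum_jh_jo_j$ by at most $\eta2^{T+1}\sqrt E$ in the norm $|\cdot|_I$, and $\sum_jh_j\norm{o_j}^2$ by at most $\eta2^TE$.

\textbf{Restoring the outputs.} Since $(7/8)^Tm<n$, we reach $K<K_*$ within $T$ rounds. The total change $v$ of $\sum_jh_jo_j$ satisfies $|v|_I\le\eps\sqrt E/5$, and $\sum_jh_j\norm{o_j}^2$ has grown by at most $\eps E/10$. Write $v=\sum_{i\in I}\beta_i\hat o_i$ with $\norm\beta=|v|_I$. Let $\theta'$ consist of $h_j$ copies of each neuron $j\notin I$, together with the neurons $i\in I$, whose output weights are changed so that their output vectors are $o_i-\beta_i\hat o_i$. The width and the sum of the output vectors are unchanged. The sum of squared norms grows by at most
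\[
\eps E/10+2\sqrt E\,\norm\beta+\norm\beta^2\le\eps E .
\]
There are at most $2n+K_*$ distinct input weights.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:stable} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We construct a target whose best single-neuron approximations are $m$ prescribed points, with an error bound whose constants do not depend on $k$ or $J$. Rounding each neuron to one of these points gives $J$ copies of the toy example, and we conclude by counting binary digits.

\textbf{The cone.} Write $w=(u_0,\dots,u_{k-1},v_1,\dots,v_J)$, and put $u_k=\sum_cv_c$ and $t_l=2^{-2^{l-1}}$. For $l\in[k]$ and $c\in[J]$, define linear forms in $w$ by
\[
\alpha_l=\sqrt{\frac{1+t_l}{1-t_l}}\,(u_{l-1}-u_l),\qquad\gamma_l=\frac{2(u_l-t_lu_{l-1})}{\sqrt{1-t_l^2}},\qquad\alpha_{k+c}=v_c,\qquad\gamma_{k+c}=u_k-v_c .
\]
Direct expansion gives $\alpha_l(\alpha_l+\gamma_l)=u_{l-1}^2-u_l^2$ and $\sum_c\alpha_{k+c}(\alpha_{k+c}+\gamma_{k+c})=u_k^2$. Hence
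\begin{equation}\label{eq:sphere}
\norm\alpha^2+\sum_{i=1}^d\alpha_i\gamma_i=u_0^2 .
\end{equation}
Let $\cC=\{w:\alpha\ge0,\ \gamma\ge0\}$. On $\cC$, put $\pi_i=\min\{\alpha_i,\gamma_i\}$ and $P=\sum_i\pi_i$. There we have $u_0\ge\dots\ge u_k\ge0$, and
\begin{equation}\label{eq:sizes}
\alpha_i\le u_0,\qquad\gamma_i\le2u_0,\qquad P\le\sum_i\alpha_i\le2u_0 .
\end{equation}
The first bound follows from \eqref{eq:sphere}, the second from $u_l-t_lu_{l-1}\le(1-t_l)u_0$, and the third by telescoping, since $t_l\le1/2$.

A point of $\cC$ with $u_0=1$ has $P=0$ exactly when $u_l=t_l^{b_l}u_{l-1}$ with $b_l\in\{0,1\}$ and $v=u_ke_c$ for some $c$. Then $v=2^{-B}e_c$, where $B=\sum_lb_l2^{l-1}\in[0:N-1]$. Call this point $w^{B,c}$. Let $\theta^*$ consist of the $m$ neurons $(1,w^{B,c})$, which have distinct orientations.

To any $w\in\cC$ we assign a pair $(B,c)$ as follows. Take $b_l=0$ if $\alpha_l\le\gamma_l$ and $b_l=1$ otherwise, and let $c$ be the first index maximizing $v_c$. Then $|u_l-t_l^{b_l}u_{l-1}|\le\pi_l$, so $|u_k-2^{-B}u_0|\le\sum_{l\le k}\pi_l$. For $c'\ne c$ we have $\pi_{k+c'}=v_{c'}$, so $\norm{v-u_ke_c}_1=2\sum_{c'\ne c}\pi_{k+c'}$. Thus
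\begin{equation}\label{eq:round}
\norm{v-2^{-B}u_0e_c}_1\le2P .
\end{equation}

\textbf{The data.} We identify an input $x$ with the linear form $w\mapsto x\cdot w$. Let $\nu=(2d)^{-1/2}\le1/2$. With $i$ ranging over $[d]$, the $4d+1$ inputs and the entries of $r$ are
\[
\begin{array}{c|ccc|cc}
\text{input}&10u_0&\alpha_i&\alpha_i-\gamma_i&-H\alpha_i&-H\gamma_i\\\hline
r&10.2&-4&4&-\nu&-\nu
\end{array}
\]
Split $\sigma(Xw)=(\phi(w),\omega(w))$ and $r=(r',-\nu\one)$ at the second vertical line, and put $W=\norm{\omega(w)}$. Let $\bar w$ be the Euclidean projection of $w$ onto $\cC$. Hoffman's theorem \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the norm of the violations of its defining inequalities. So $\norm{w-\bar w}\le C'W/H$, with $C'$ independent of $H$ and $w$. Since $\phi$ is Lipschitz, we can fix $H$ so large that
\begin{equation}\label{eq:hoffman}
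\norm{\phi(w)-\phi(\bar w)}_1\le\nu W/21\qquad\text{for all }w\in\R^d .
\end{equation}

\textbf{The single-neuron loss.} For $a\in\{1,-1\}$, define
\[
F(a,w)=\norm{a\sigma(Xw)-r}^2-\norm r^2+102 .
\]
Evaluate $u_0$ and $P$ at $\bar w$, and put $\mu=au_0$. We claim that
\begin{equation}\label{eq:key}
F(a,w)\ge(\mu-1)^2+P+W^2/2 .
\end{equation}

First let $w\in\cC$, so that $\omega=0$. Since $\sigma(\alpha_i-\gamma_i)=\alpha_i-\pi_i$, we have $r'\cdot\phi=102u_0-4P$. By \eqref{eq:sphere} and \eqref{eq:sizes}, $\norm\alpha^2\ge u_0^2-2u_0P$, and so
\[
\norm\phi^2\ge100u_0^2+2\norm\alpha^2-2u_0P\ge102u_0^2-6u_0P,
\]
with equality if $P=0$. In particular, each neuron $o^*$ of $\theta^*$ has $\norm{o^*}^2=r\cdot o^*=102$ and $F=0$. In general,
\begin{equation}\label{eq:oncone}
F(a,w)\ge102(\mu-1)^2+(8a-6u_0)P\ge18(\mu-1)^2+P\qquad(w\in\cC).
\end{equation}
We check the second inequality in three cases.

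Case (1): $a=1$ and $u_0\le7/6$. Then $8-6u_0\ge1$.

Case (2): $a=1$ and $u_0>7/6$. Then $P\le2u_0\le14(\mu-1)$, so $(8-6u_0)P=2P-6(\mu-1)P\ge P-84(\mu-1)^2$.

Case (3): $a=-1$. Then $(8a-6u_0)P\ge P-2u_0(9+6u_0)\ge P-12(\mu-1)^2$.

Now let $w$ be arbitrary. We have $F(a,w)=\norm{\phi(w)-ar'}^2-\norm{r'}^2+102+W^2+2a\nu\norm\omega_1$. Also $\norm{\phi(\bar w)-ar'}_\infty\le10u_0+11\le10|\mu-1|+21$. Convexity of the squared norm, \eqref{eq:hoffman} and \eqref{eq:oncone} give
\begin{align*}
F(a,w)&\ge18(\mu-1)^2+P-\frac{2\nu W}{21}\big(10|\mu-1|+21\big)+W^2+2a\nu\norm\omega_1\\
&\ge17(\mu-1)^2+P+\frac34W^2+2\nu\big(a\norm\omega_1-W\big).
\end{align*}
If $a=1$, the last term is nonnegative. If $a=-1$, then $\nu\norm\omega_1\le W$ and $|\mu-1|\ge1$, so the last term is at least $-3W\ge-W^2/4-9(\mu-1)^2$. This proves \eqref{eq:key}.

Assign to $w$ the pair $(B,c)$ of $\bar w$. This pair depends only on the orientation of $w$, since projection onto a cone is positively homogeneous. The output of the neuron $(a,w)$ on the $J$ inputs $\alpha_{k+1},\dots,\alpha_{k+J}$ is $a\sigma(v)$. By \eqref{eq:round}, \eqref{eq:hoffman} and \eqref{eq:key},
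\begin{equation}\label{eq:error}
\norm{a\sigma(v)-2^{-B}e_c}_1\le\nu W/21+2P+|\mu-1|\le2F+2\sqrt F .
\end{equation}
For $w=0$ we have $F=102$, and the bound $2F+2\sqrt F$ holds for every pair $(B,c)$.

\textbf{Near-minimizers.} Rescale so that $a_j\in\{1,-1\}$, and put $F_j=F(a_j,w_j)$. In the situation of (i), Lemma~\ref{lem:dec} gives
\[
2n\big(\cL(\theta)-\cL(\theta^*)\big)=\Big\lVert\sum_jo_j-y^*\Big\rVert^2+\lambda\sum_jF_j ,
\]
so $\theta^*$ is a global minimizer. Since $2\le d\le m$, we have $\norm r^2\le106+32d\le85m$. Hence $2n\cL(\theta^*)=\lambda^2\norm r^2+102\lambda m\le102\lambda(1+\lambda)m$. Put $\Delta=\sqrt{102\eps}/p$, and recall that $1+\lambda=1/p$. Every $\theta$ with $\cL(\theta)\le(1+\eps)\cL(\theta^*)$ satisfies
\begin{equation}\label{eq:near}
\Big\lVert\sum_jo_j-y^*\Big\rVert^2\le\Delta^2m,\qquad\sum_jF_j\le\Delta^2m .
\end{equation}
In the situation of (ii), $\sum_jo_j=y^*$ and $r\cdot y^*=102m$ give $\sum_j\norm{o_j}^2=102m+\sum_jF_j$. So $\theta^*$ is again optimal, and every interpolant with $R_1(\theta)\le(1+\eps)R_1(\theta^*)$ satisfies \eqref{eq:near}. We treat both parts together from here. The assumption on $\eps$ gives $5\Delta\le4^{-N}$.

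\textbf{Counting digits.} By \eqref{eq:near}, some $w_j$ is nonzero. Assign its pair also to all neurons with zero weight. Let $h_{B,c}$ be the number of neurons assigned to $(B,c)$, and let $K$ be the number of pairs with $h_{B,c}>0$. Then $\theta$ has at least $K$ orientations.

The entry of $y^*$ at each input $\alpha_{k+c}$ is $2-2^{1-N}$. By \eqref{eq:error}, \eqref{eq:near} and the Cauchy--Schwarz inequality,
\[
\sum_{c=1}^J\Big|\sum_Bh_{B,c}2^{-B}-(2-2^{1-N})\Big|\le\Delta\sqrt{Jm}+2\Delta^2m+2\Delta m\le5\Delta m .
\]
Each term on the left is an integer multiple of $2^{1-N}$. Call $c$ \emph{good} if its term vanishes. The number of other indices is at most $5\Delta m2^{N-1}\le JN2^{-N-1}\le J/4$.

For good $c$, we have $\sum_Bh_{B,c}2^{N-1-B}=2^N-1$. The binary digit sum $s_2$ is subadditive, is invariant under doubling, and satisfies $s_2(h)\le(h+1)/2$. Therefore
\[
N=s_2(2^N-1)\le\sum_Bs_2(h_{B,c})\le\frac12\sum_{B:h_{B,c}>0}(h_{B,c}+1).
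\]
Summing over the good indices gives $3m/4\le(m+K)/2$, so $K\ge m/2$.

If $\eps=0$, every index is good, and the same sum gives $K=m$. Moreover, every $F_j$ vanishes, so by \eqref{eq:key} each neuron is one of the $(1,w^{B,c})$. Hence each of these occurs exactly once, which proves uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, apply Theorem~\ref{thm:approx} to a global minimizer. For the lower bound, let $N=2^k$ be the largest power of two not exceeding $\frac18\log_2(1/\eps)$. The assumptions give $2\le k\le n/8-3$, and $N\ge\frac1{16}\log_2(1/\eps)$. Since $\sqrt\eps\le16^{-N}$ and $\sqrt\eps\le16^{-3}p^2$, we have $\eps\le p^216^{-N-3}$. Take $J=\lfloor(n-1)/4\rfloor-k\ge n/8$. Pad the dataset of Theorem~\ref{thm:stable}(i) with samples $(0,0)$ until it has $n$ samples, which only multiplies $\cL$ by a constant. Then $K_\eps(S,JN)\ge JN/2\ge\frac n{256}\log_2(1/\eps)$.
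\end{proof}

\end{document}
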